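\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Read}{\textsc{Read}}
\newcommand{\Visit}{\textsc{Visit}}
\newcommand{\blank}{\square}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}

\begin{document}

\title{Noisy Transcript-Managed Transformers: Universality at Every Error Rate Below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bounded-context model with two pop-enabled transcripts is universal if it never errs. We study models that err in a constant fraction of their calls. In each round, with probability up to $\eps$, an adversary chooses the next control state, the output, and the push or pop on every transcript. There is no protected clock, voter, or verifier.

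We prove that the threshold for universal computation is exactly $1/2$. For every Turing machine and every $\eta>0$ there is a number $k$ such that, for every $\eps<1/2$, a fixed stateless controller with $k$ transcripts reliably simulates $T$ steps in $O(T\log^{1+\eta}T)$ rounds. It sees a bounded window with periodic positions, receives its input in a repetition code, and does not know $T$. At $\eps=1/2$ no controller can distinguish two inputs. Without pop, no controller can retain one bit at any positive error rate.

At small constant error rates the top block of each transcript is enough. This gives reliable multitape Turing machines with slowdown $\log^{1+\eta}T$. The construction of \c{C}apuni and G\'acs, which uses one tape, has a superpolylogarithmic bound. Our proof uses no self-simulation.
\end{abstract}

\section{Introduction}

The computational power of a bounded-context language model depends on how its transcript is managed~\cite{Cui}. Salishev~\cite{Salishev} isolates the role of one operation. If blocks can only be appended and copied, a fixed population of agents is a finite-state transducer. If the newest block of a channel can also be popped, each channel is a stack, and two channels give universality.

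That conclusion assumes that every call returns the right action. A model that samples its actions errs with constant probability, and one wrong pop ruins the two-stack simulation. The usual remedy is to vote over repeated calls. But $t$ steps need about $\log t$ votes each, so the votes must be counted by a faultless device with growing memory. Without such a device the prospects look poor. Among $t$ calls there will be on the order of $\log t$ consecutive errors, enough to replace the control state and every visible block by a consistent forgery. We ask:

\begin{quote}
Can a fixed model that is wrong in a constant fraction of its calls carry out arbitrarily long computations, when its only memory is a fixed number of transcripts that it manages itself?
\end{quote}

We work under the following assumptions.
\begin{enumerate}[leftmargin=1.5em]
\item The alphabets, the visible window, and the number of channels are fixed.
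\item Given the past, each round is faulty with probability at most $\eps$.
\item In a faulty round, an adversary who knows the whole history chooses the entire move.
\item The transcript manager only executes moves and displays windows. A stored block is unchanged until it is popped.
\end{enumerate}

\paragraph{Threshold summary}
Under these assumptions there are three regimes.
\begin{center}
\begin{tabular}{@{}lll@{}}
Operations & Error rate & Power\\ \hline
append & $\eps>0$ & cannot retain one bit\\
append, pop & $\eps<1/2$ & universal\\
append, pop & $\eps\ge1/2$ & cannot separate two inputs
\end{tabular}
\end{center}
The two negative entries are short observations (Proposition~\ref{prop:limits}). The middle entry is the main result.

\paragraph{Results and contributions}
\begin{enumerate}[leftmargin=1.5em]
\item \emph{Reliable computation with no reliable controller.} A Transcript-Managed Transducer that sees only top blocks tolerates a constant error rate, with slowdown $O(\log^{1+\eta}T)$ for any fixed $\eta>0$ (Theorem~\ref{thm:plain}).
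\item \emph{The exact threshold.} With one more channel, a larger fixed window, and periodic positions, a stateless controller does the same at every $\eps<1/2$ (Theorem~\ref{thm:main}).
\item \emph{Orchestrated agents and Turing machines.} The first result carries over to a faulty orchestrator that acts on one transcript at a time, and to multitape Turing machines with a faulty transition function (Corollary~\ref{cor:serial}).
\end{enumerate}

\paragraph{Method}
A burst of faults can forge what a channel shows, but it cannot empty a long channel. We therefore store the state of the computation in which channels are empty. An oscillator built from such channels runs a finite-state program reliably, at one step per $\Theta(s)$ rounds, as long as its scale $s$ exceeds $\log t$.

The difficulty is that $s$ is an analog quantity. Faults can change it by a constant factor in every step, so it may collapse or grow exponentially. Two devices prevent this. The first is a chain of stored reference lengths, each correcting the next, which limits the drift over $n$ steps to a small power of $n$. The second is an auxiliary machine that is restarted from empty channels and so supplies an absolute unit of time. Each restart may fail with constant probability, but the chain holds the scale long enough to vote over many restarts.

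\paragraph{Scope}
The number of channels is a large constant, and we do not show that two suffice. The other constants are far too large for practical use. The input must be encoded, since a symbol stored once can be destroyed by one fault. The answer is emitted repeatedly, since a halting action would sooner or later be triggered by a fault.

\section{Related Work}

\paragraph{Universality of language models}
Transformers with a growing chain of thought can simulate Turing machines~\cite{MerrillSabharwal,LiWang}. Bounded windows suffice under a queue discipline~\cite{Schuurmans,Lewandowski} or with two pop-enabled transcripts~\cite{Salishev}. These simulations require every step to be correct. We take the model and the question of which transcript operations matter from~\cite{Salishev}.

\paragraph{Error correction for language models}
Meyerson et al.~\cite{Meyerson} complete a task of a million steps by voting on each step. Ordinary software holds the state and counts the votes. McCourt, Fiete, and Chuang~\cite{McCourt} study arithmetic faults inside the network. In our setting the bookkeeping itself is done by the faulty model.

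\paragraph{Reliable machines from unreliable parts}
Von Neumann~\cite{vonNeumann} made circuits reliable with logarithmic redundancy. There the wiring is not subject to faults. G\'acs~\cite{Gacs86,Gacs01} constructed reliable one-dimensional cellular automata by a hierarchy of self-simulations.

The closest earlier work is that of \c{C}apuni and G\'acs~\cite{CapuniGacs}. They use such a hierarchy to build a one-tape Turing machine whose transition may fail at every step with a small constant probability. The input is encoded, and their time bound is $T(\log T)^{O(\log\log T)}$, with an exponent that grows with $T$. We adopt their convention that faults strike the active unit and leave distant memory alone.

Our slowdown is nearly logarithmic, our faults insert and delete symbols, and in the windowed model we reach the optimal error rate. Their theorem remains stronger in three respects. It uses a single tape, it needs no marked tape end, and it assumes only that each set of $j$ rounds is entirely faulty with probability at most $\eps^j$. We know of no earlier threshold theorem for stack machines.

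\paragraph{Borrowed techniques}
Our registers form a system with piecewise-constant derivatives. Such systems, and constrained walks whose drift depends on which coordinates vanish, are known to simulate machines in the absence of faults~\cite{AMP,Gamarnik}. The two-copy state update is the master--slave latch of circuit design, and recursive majority goes back to~\cite{vonNeumann}. Undoing errors by a biased walk in a tree, which we use in Lemma~\ref{lem:amplify}, is the idea behind noisy search~\cite{Feige} and interactive coding~\cite{Schulman}. The proofs below use only standard facts of probability and automata theory.

\section{Model}

Logarithms have base two, and $u\pm e$ denotes a number within $e$ of $u$. Time $t$ is the moment after round $t$. The interval $(u,v]$ consists of rounds $u+1,\dots,v$.

\subsection{Controllers and noisy runs}

\begin{definition}[Controller]
A \emph{$k$-channel controller} has a finite block alphabet, a finite set of control states, a radius $r\ge1$, and a period $R\ge1$. Each channel holds a word. Its length is the \emph{height}, and its last block is the \emph{top}. The \emph{view} of a channel consists of its last $r$ blocks, or all of them if there are fewer, and its height modulo $R$.

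A \emph{move} consists of a next state, an output bit, and one action per channel: stay, pop, or push a given block. Popping an empty channel does nothing. The controller is a table that prescribes a move for each state and tuple of views. It is \emph{plain} if $r=R=1$, and \emph{stateless} if it has one control state.
\end{definition}

A plain controller is a Transcript-Managed Transducer of~\cite{Salishev} running in internal rounds. The period models a periodic positional encoding.

\begin{definition}[Noisy run]
A \emph{run} is a random sequence of configurations, outputs, and integer \emph{weights} $W_t\ge0$, adapted to a filtration $(\cF_t)$. If $W_t=0$, round $t$ makes the prescribed move. Otherwise the round is \emph{faulty}: its next state and output are arbitrary, and it applies any sequence of at most $W_t$ actions to each channel. The run is \emph{$\eps$-bursty} if
\[
\Pr(W_t\ge w\mid\cF_{t-1})\le\eps^w\qquad(t,w\ge1).
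\]
It is \emph{$\eps$-noisy} if, in addition, every $W_t\le1$.
\end{definition}

Noisy runs are the object of interest. Bursty runs arise when one controller simulates another.

\begin{definition}[Input and answer]
Fix $\eta>0$, an integer $C\ge1$, and a blank block $\blank$. For $x=x_1\cdots x_n$ put $x_{n+1}={\dashv}$ and
\[
\ell_i=C\lceil\log^{1+\eta}(i+1)\rceil .
\]
In a run \emph{on $x$}, channel~1 initially holds the words $\blank^{\ell_i}x_i^{\ell_i}\blank^{\ell_i}$ for $i=1,\dots,n+1$, listed from the top down. The initial state and the other channels do not depend on $x$. They and $C$ are part of the controller's description.

Let $M$ be a deterministic multitape Turing machine. If $M$ accepts $x$, put $M(x)=1$ and let $T(x)$ be the larger of $2$ and its running time. If $M$ rejects or runs forever, put $M(x)=0$ and $T(x)=2$.
\end{definition}

\subsection{Sparse faults}

Write $W(I)$ for the total weight of an interval $I$. Fix $\rho\in(0,1/10)$. A run is \emph{calm from time $\sigma$} if
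\[
W(\sigma+u,\sigma+v]\le\rho\,(v-u+\log v)\qquad(0\le u<v).
\]
Statements that assume calmness also hold up to the first round at which it fails.

\begin{lemma}\label{lem:calm}
In an $\eps$-bursty run with $\eps\le1/4$, every finite stopping time $\sigma$ satisfies
\begin{equation}\label{eq:tail}
\Pr\bigl(W(\sigma,\sigma+n]\ge w\mid\cF_\sigma\bigr)\le2^n\eps^{w/2}.
\end{equation}
For fixed $\rho$, the conditional probability of being calm from $\sigma$ tends to $1$ as $\eps\to0$, uniformly in the run and in $\sigma$.
\end{lemma}

\begin{proof}
We have $\mathbb E[\eps^{-W_t/2}\mid\cF_{t-1}]\le1+\sum_{w\ge1}\eps^{w/2}\le2$. Markov's inequality gives~\eqref{eq:tail}. Calmness therefore fails with probability at most $\sum_{n,v\ge1}2^n\eps^{\rho(n+\log v)/2}$, which tends to $0$.
\end{proof}

\subsection{Registers}

A \emph{register} uses two channels, of heights $h^+$ and $h^-$, and a remainder $f\in(-K_0,K_0)$ held in the control state. Its value is
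\[
K_0(h^+-h^-)+f .
\]
The remainder is a multiple of a fixed rational unit. The integer $K_0$ exceeds the magnitude of every initial value and increment that we use, so registers start with empty channels. A fault of weight $w$ changes a value by at most $Kw$, where $K=4K_0$.

Let $\Psi$ be the largest value of $\min(h^+,h^-)$ over all registers. A plain controller can see whether $\Psi>0$. If so, it prescribes a \emph{repair}: it pops both channels of each register in which both are nonempty, and changes nothing else.

A nonfaulty round that begins with $\Psi=0$ is \emph{regular}. In a regular round the controller sees the true sign of every register, and it can add a bounded increment to each. An upward carry pops the negative channel if that is nonempty and otherwise pushes on the positive channel. A downward carry is symmetric. Thus $\Psi$ stays $0$.

The \emph{disturbance} $Z(I)$ is $W(I)$ plus the number of nonfaulty repairs in $I$. It bounds the number of rounds of $I$ that are not regular.

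\begin{lemma}\label{lem:dist}
If $\Psi=0$ at time $\sigma$ and the run is calm from $\sigma$, then
\[
Z(\sigma+u,\sigma+v]\le4\rho\,(v-u+\log v).
\]
\end{lemma}

\begin{proof}
Count time from $\sigma$. A fault of weight $w$ raises $\Psi$ by at most $w$, and a repair lowers it by one. Let $u'\le u$ be the last time with $\Psi=0$. Then
\[
\Psi(u)\le2W(u',u]-(u-u')\le2\rho\log v.
\]
There are at most $\Psi(u)+W(u,v]$ repairs in $(u,v]$.
\end{proof}

\subsection{Elastic programs}

The control state is overwritten at a constant rate, so we use it only for remainders and one pacing counter. The real finite control is kept in registers.

\begin{definition}[Elastic program]
An \emph{elastic program} has finitely many \emph{modes}, \emph{work channels}, and \emph{probes}. A probe is a predicate of top blocks and register signs. Each mode specifies an output and, for each work channel, an \emph{activity}: stay, pop, push $\alpha$, or slowly push $\alpha$. The transition map takes a mode and a set of \emph{reported} probes to a next mode and a \emph{factor} $\lambda$. Factors come from a finite set of positive rationals with extremes $\lambda_-\le1\le\lambda_+$.
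\end{definition}

We implement a program with registers $X,Y$, registers $A_i,B_i$ for each bit of the mode, and a register $V_p$ for each probe. Put $\sgn z=1$ for $z>0$ and $\sgn z=-1$ otherwise. The increments in a regular round depend on the quadrant of $(X,Y)$, as shown in Table~\ref{tab:osc}.

\begin{table}[t]
\caption{Register increments in a regular round.}
\label{tab:osc}
\centering
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{@{}lccccc@{}}
\hline
Quadrant & $X$ & $Y$ & $A_i$ & $B_i$ & $V_p$\\
\hline
1: $X>0,\ Y>0$ & $-1$ & $+1$ & $0$ & clear & clear\\
2: $X\le0,\ Y>0$ & $-1$ & $-1$ & $0$ & $\sgn A_i$ & sample\\
3: $X\le0,\ Y\le0$ & $+1$ & $-1$ & clear & $0$ & $\sgn V_p$\\
4: $X>0,\ Y\le0$ & $+\lambda$ & $+1$ & next & $0$ & $0$\\
\hline
\end{tabular}
\end{table}

To \emph{clear} a register $z$ is to add $-(20/\lambda_-)\sgn z$. To \emph{sample} is to add $9$ if the probe is true and $-1$ otherwise. In quadrant~4, the transition map is applied to the mode spelled by the signs of the $B_i$ and to the set $\{p:V_p>0\}$. This gives $\lambda$, and \emph{next} adds $\pm1$ according to bit $i$ of the new mode.

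The \emph{displayed mode} is spelled by the $A_i$ when $Y>0$ and by the $B_i$ otherwise. A regular round uses the output and activities of the displayed mode. A slow push acts only when the pacing counter is zero. This counter counts regular rounds modulo a fixed number. Initially $X=s$ for a chosen integer $s$, $Y=1$, $V_p=0$, and $A_i=B_i=\pm s$ spell the initial mode.

Time is divided into \emph{ticks} of four \emph{phases}. The phases end at the first successive times with $X\le0$, $Y\le0$, $X>0$, and $Y>0$. The \emph{scale} of a tick is the value of $X$ at its start, and its mode is spelled by the $A_i$ at that time. A probe is reported if $V_p>0$ at the end of phase~3.

\begin{lemma}[Ticks]\label{lem:tick}
For every set of factors and every $\gamma\in(0,10^{-4})$ there is $s_0$ such that the following holds for every program with those factors and all sufficiently small $\rho$. Start the program at a time $\sigma$ with $\Psi=0$, count time from $\sigma$, and suppose the run is calm from $\sigma$. Consider a tick of scale $s$ that starts at time $u$, and put $v=u+5s$. Suppose that this tick and all earlier ones satisfy
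\begin{equation}\label{eq:floor}
s\ge s_0+\log(u+1).
\end{equation}
\begin{enumerate}[leftmargin=1.5em]
\item The tick has disturbance at most $\gamma s$. Each phase lasts $(1\pm\gamma)s$ rounds. After the first $\gamma\log v$ rounds of phase $i$, its rounds begin in quadrant $i$.
\item A probe that is true in at least $1/5$ of the rounds of phase~2 is reported. One that is true in at most $1/20$ of them is not.
\item The next tick has the mode given by the transition map, and scale $(1\pm\gamma)\lambda s$.
\item The displayed mode is the mode of the tick, except that in the first $\gamma\log v$ rounds it may be the previous mode.
\end{enumerate}
\end{lemma}

\begin{proof}
Implicit constants depend only on the factors. For large $s_0$ we have $\log v\le2s$, so $Z(u,v]\le28\rho s$. Put $E=1+K\rho s$. The ratio $E/s$ can be made arbitrarily small by taking $s_0$ large and then $\rho$ small.

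We show by induction that the following holds at the start of each tick. First, $Y=O(E)$. Second, the $A_i$ spell the current mode and the $B_i$ the previous one, with magnitudes at least $s/(2\lambda_+)$. Third, all $A_i,B_i,V_p$ have magnitude at most $15s/\lambda_-$. The initial mode counts as its own predecessor.

A phase begins when one of $X,Y$ crosses zero, and it ends when the other first does. On both sides of the crossing, the first coordinate moves in the same direction at speed at least $\lambda_-$. It can be back on its old side after $n$ rounds of the phase only if
\[
\lambda_-n\le4(K+1)\rho\,(n+\log v).
\]
This forces $n=O(K\rho\log v)$, which is at most $\gamma\log v$ for small $\rho$. Hence rounds in the wrong quadrant, repairs, and faults together displace each register by $O(E)$. It follows in turn that each phase lasts $s+O(E)$ rounds.

A register that is being cleared loses $20/\lambda_-$ in magnitude per regular round until it is within that distance of zero. It therefore ends the phase with magnitude $O(E)$. So phase~2 ends with
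\[
B_i=s\sgn A_i+O(E),\quad V_p=(10q_p-1)s+O(E),
\]
where $q_p$ is the frequency of probe $p$. Phase~3 increases $|V_p|$ by $s+O(E)$. It preserves the sign of $V_p$ if $q_p\ge1/5$ or $q_p\le1/20$.

Whatever $q_p$ is, all $B_i$ and $V_p$ now have magnitude at least $s-O(E)$. Their signs are therefore constant during phase~4. That phase ends with $X=\lambda s+O(E)$ and with $A_i=\pm s+O(E)$ spelling the next mode. This restores the invariant and proves 1--3. Item~4 follows because a register is displayed for at most $O(E)$ rounds after its clearing begins.
\end{proof}

\subsection{Records}

A \emph{band} of $\alpha$ is a stretch of consecutive blocks that are intended to equal $\alpha$. Those that do not are \emph{wrong}. A \emph{record} of $\alpha\ne\blank$ is a band of $\alpha$ between two bands of $\blank$.

The procedure \Read{} pops a work channel in successive ticks, with one probe for each possible top block. It continues until some $\alpha\ne\blank$ is reported, and then until the end of the first tick in which $\alpha$ is not reported. It returns $\alpha$ and the number $n$ of ticks in which $\alpha$ was reported.

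\begin{lemma}[Reading]\label{lem:read}
Assume the hypotheses of Lemma~\ref{lem:tick}. Suppose a channel holds, from the top down, a band of $\blank$, a band of $\alpha$ of length $\ell$, and a band of $\blank$. For the scale $s$ of each tick of \Read, suppose that the last two bands have length at least $20s$, and that any $2s$ consecutive blocks of the three bands include at most $s/100$ wrong ones.

Then \Read{} returns $\alpha$ and stops in the third band, at most two ticks after entering it. If every tick removes $(1\pm\delta)4s$ blocks for one value $s$ and some $\delta\le1/2$, then $n=(1\pm2\delta)\ell/(4s)\pm2$.
\end{lemma}

\begin{proof}
Each regular round of phase~2 sees one block and removes it. Apart from at most $3\gamma s$ blocks pushed by recent faults, the blocks seen in that phase lie in a stretch of at most $2s$ original blocks. So $\alpha$ is reported if the stretch lies inside the middle band. No nonblank symbol is reported unless the stretch meets that band, and then only $\alpha$ can be. Successive stretches descend by one tick's worth of pops, and each of the last two bands is longer than four ticks' worth. All the claims follow.
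\end{proof}

\section{Theoretical Results}

\subsection{Two limits}

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}[leftmargin=1.5em]
\item If a controller never prescribes pop and $\eps>0$, there are $\eps$-noisy runs in which the limiting frequency of output $1$ is almost surely a constant independent of the initial configuration.
\item For any controller and any two initial configurations, there are $\frac12$-noisy runs from them with identical outputs.
\end{enumerate}
\end{proposition}

\begin{proof}
For 1, let rounds be faulty independently with probability $\eps$, and let a faulty round make a uniformly random move without pops. The state and the views form a finite Markov chain. One fixed value of this chain is reachable from every other, so it has a single recurrent class. The ergodic theorem gives the claim.

For 2, run both copies together. In each round a fair coin selects one copy, and the move prescribed there is applied to both. Each copy makes its own prescribed move with conditional probability at least $1/2$.
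\end{proof}

\subsection{Holding the scale}

By Lemma~\ref{lem:tick} alone, the scale might drift by $(1\pm\gamma)^n$ over $n$ ticks. We now reduce this drift. Fix an integer $a\ge1000$ and put $b=2^a$.

A \emph{chain} is a tape of cells $0,\dots,D$, with \emph{root} $0$ and \emph{leaf} $D$. Each cell has a label from a finite set and a real \emph{pitch}. The label of the scanned cell is part of the mode, and its pitch is the logarithm of the current scale. The cells on either side are stored as records on two work channels, with the nearest on top. A record is written by pushing $\blank$, the label, and $\blank$ for $H$ ticks each. The pitch of a stored cell is the logarithm of the scale at which its writing began.

There are four operations. Unless stated otherwise, a tick uses factor $1$.
\begin{itemize}[leftmargin=1.5em]
\item \emph{Move.} Write the scanned cell on one channel, \Read{} the other channel, and apply the factor $n/H$, clipped to $[1/32,32]$. Ideally no pitch changes.
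\item \emph{Adjust.} Apply the factor $2$ or $1/2$.
\item \emph{Duplicate.} Write a record on the right channel. This inserts a cell just after the scanned one, ideally with the same pitch.
\item \emph{Pause.} Wait two ticks.
\end{itemize}

Each cell $j<D$ has a branching number $b_j\in[2,b]$. With the head at $j$, the procedure $\Visit(j)$ does the following.
\begin{enumerate}[leftmargin=1.5em]
\item It may duplicate, unless cell $j$ was itself just inserted.
\item It adjusts. For $j>0$ it halves the scale if the move into $j$ returned $n\ge H$, and doubles it otherwise. At the root the direction is commanded by the surrounding program.
\item If $j<D$, it repeats $b_j$ times: move right, $\Visit(j+1)$, move left.
\item It may pause.
\end{enumerate}
Loop counters are kept in the labels, so this is an elastic program. A \emph{tour} is a call of $\Visit(0)$. Tours follow one another without a break.

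\begin{lemma}[Chain]\label{lem:chain}
There is $H$ such that the following holds for all small enough $\gamma$, under the hypotheses of Lemma~\ref{lem:tick}. Start with equal pitches and error-free records of the ideal lengths. Then all labels are read correctly, and neighboring pitches always differ by at most $4$. During a tour, the pitch of the root changes as commanded, up to an error of $1/(10a)$. A call that visits the leaf $g$ times takes $\Theta(g)$ ticks, with constants depending only on $a$.
\end{lemma}

\begin{proof}
Put $\zeta=1/(200ab^2)$, and let $H\ge1000/\zeta$ be a multiple of $32$. We use induction over operations.

We first check that each operation takes boundedly many ticks and errs by at most $\zeta$ in the pitches of the cells involved. Between its writing and its reading, a record is the topmost record of its channel during at most $4b$ operations. A record on the left is topmost only at the operations of one call at the next cell. A record on the right is buried or read after a few operations, and once exposed again it is read after a few more. Throughout these operations the head is within two cells of the record. Their log scales are thus within $10$ of its pitch.

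So everything from this record up to the top of the channel was written or exposed during boundedly many ticks, all at scales comparable to the reading scale $s$. The material above its label band consists of $O(s)$ blanks, including the remains of records already read. There are $O(\gamma s)$ wrong blocks in all. If the record has pitch $y$, its label band has length $4H2^y+O(\gamma s)$. These constants depend only on $b$ and $H$.

For small $\gamma$, Lemma~\ref{lem:read} applies. It shows that \Read{} takes boundedly many ticks, during which the scale changes by a factor $1\pm O(\gamma)$, and that
\[
\log(n/H)=y-\log s\pm\zeta/2 .
\]
This proves the claim for moves. The other operations take at most $3H$ ticks, so it holds for them too.

Now let $e$ be the pitch of cell $j+1$ minus that of cell $j$. Between consecutive starts of $\Visit(j)$, these two cells take part in at most $10b^2$ operations. The errors in $e$ total at most $\xi=1/(10a)$. Apart from them, $e$ changes once by $\pm1$, when $j$ is adjusted. It then changes at least twice by $1$ toward zero, when $j+1$ is adjusted. The direction of such a correction can be wrong only if $|e|\le\xi$.

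Starting from $|e|\le2$, we therefore have $|e|\le4$ throughout and $|e|\le3/2$ at the end. A duplication creates one link with $|e|\le\xi$ and one with $|e|\le3/2+\xi$, so it preserves the starting condition. The same count of operations gives the claim about the root. Finally, a call with $g$ leaf visits contains $\Theta(g)$ operations, because every $b_j\ge2$.
\end{proof}

The chain preserves a scale but does not reveal its absolute size. For that we use a second elastic program, the \emph{gauge}. It starts with empty channels, a chain of one cell, and a large constant scale $s_1$. All its branching numbers are $b$. Every tour doubles the scale at the root, and every $a$-th tour duplicates the root.

\begin{lemma}[Gauge]\label{lem:gauge}
Start the gauge at a time $\sigma$ with $\Psi=0$, and suppose the run is calm from $\sigma$. For large $s_1$ and small $\rho$, its ticks satisfy~\eqref{eq:floor}, and its scale $s$ at time $\sigma+\tau$, for $\tau\ge1$, satisfies
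\[
\log s=\Bigl(\frac12\pm\frac4a\Bigr)\log\tau+O(1).
\]
\end{lemma}

\begin{proof}
Use induction over ticks. Tour $i$ has $D=\lfloor i/a\rfloor$. By Lemma~\ref{lem:chain}, it has $\Theta(b^D)$ ticks, each with
\[
\log(s/s_1)=aD\pm5D+O(1).
\]
Summing over tours gives $\log(\tau/s_1)=2aD\pm5D+O(1)$ when $D\ge1$, and $\tau=O(s_1)$ when $D=0$. These constants depend only on $a$. Hence~\eqref{eq:floor} holds if $s_1$ is large. Eliminating $D$ and using $7.5/(2a-5)\le4/a$ gives the formula.
\end{proof}

\subsection{Universality at a constant error rate}

\begin{theorem}[Plain controllers]\label{thm:plain}
For every $M$ and $\eta>0$ there is a plain controller with the following property. For every $\beta>0$ there are $\eps>0$ and $C'$ such that, in every $\eps$-bursty run on any input $x$, with probability at least $1-\beta$: for all
\[
t\ge C'\,T(x)\log^{1+\eta}T(x),
\]
at most $\beta t$ of the first $t$ outputs differ from $M(x)$.
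\end{theorem}

\begin{proof}
Choose $a\ge1000$ with $a+420\le(1+\eta)(a-200)$, and put
\[
j_d=2^{(a-200)d}.
\]
The remaining constants are chosen in the order $H,\gamma,s_0,s_1,d_0$, where $d_0$ is a large integer. The input code uses $C=2^{(a+180)d_0}$. These choices fix the controller and $K$. After them we choose $\rho$, and finally $\eps$. Throughout, $d\ge d_0$.

\smallskip\noindent\emph{The stack machine.}
Replace $M$ by a machine $N$ with $k_0$ stacks that never halts. Each step of $N$ pushes one symbol, or pops one symbol from a nonempty stack and learns it. Stack~1 initially holds $x{\dashv}$.

The machine works in iterations $j=1,2,\dots$ of $\Theta(2^j)$ steps. In iteration $j$ it pops the top $2^j$ symbols of stack~1, stopping at $\dashv$, and pushes them back while keeping a copy. It runs $M$ on the copy for $2^j-1$ steps, erases its work, and replaces a unary counter for $2^j$ by a fresh one for $2^{j+1}$. Thus every symbol pushed in one iteration is popped by the end of the next.

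An answer bit, initially $0$, becomes $1$ permanently if $M$ accepts. At the end of each iteration $j_d$ with $d\ge1$, the machine gives a \emph{signal}. It recognizes these iterations in $O(2^j)$ steps by repeated division of its counter.

\smallskip\noindent\emph{The main program.}
The controller implements the gauge and one other elastic program, the \emph{main program}. Unless stated otherwise, ticks and registers now refer to the main program. It runs tours of a chain and simulates $N$ concurrently. Only the tours choose factors. Its output is the answer bit of $N$.

In \emph{stage} $d$, the chain consists of four segments of $d$ cells, followed by the leaf. Their branching numbers, from the root, are
\[
b,\qquad b,\qquad b/2^{300},\qquad2^{300}.
\]
The program starts in stage $d_0$ with all pitches equal to $ad_0$, and ignores the first $d_0-1$ signals. After each later signal, the next tour duplicates the first cell of every segment on its first descent. That tour begins the next stage.

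A \emph{beat} is the interval between consecutive starts of $\Visit(3d)$. Each stack of $N$ has a \emph{data channel}, on which $\blank$ is slowly pushed by default. The pacing modulus is $4k_0$. Every step of $N$ begins at the start of a beat. To push $\alpha$, the program slowly pushes $\blank$, $\alpha$, and $\blank$ for one beat each. To pop, it runs \Read{} without keeping the count, and then waits until a complete beat has passed.

A \emph{trial} is a call of $\Visit(d)$. It contains $b^d$ calls of $\Visit(2d)$, each with $b^d$ leaf visits. The gauge runs while the displayed mode belongs to the last of these calls. In every other regular round the gauge is \emph{erased}: all its channels are popped, and its remainders are set to their initial values.

The last call ends with a pause. In its two ticks the main program probes whether the gauge's register $X$ is positive, and whether it is nonpositive. The trial's \emph{verdict} is \emph{down} if both probes are reported in both ticks, and \emph{up} otherwise. A call in the first segment returns the majority verdict of its $b$ subcalls, with ties broken arbitrarily. The verdict of a tour commands the root adjustment of the next tour. The first command is \emph{up}. All the flags and tallies this requires fit in the labels and the mode.

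Let $\Delta$ be the pitch of the root after its adjustment in the current tour, minus $ad$. A verdict in that tour is \emph{wrong} if it is \emph{up} while $\Delta\ge80d$, or \emph{down} while $\Delta\le-80d$. We \emph{stop} the analysis when calmness from time $0$ fails or a tour returns a wrong verdict.

Steps 1--3 show, by one induction over ticks, that until we stop, $N$ is simulated correctly and
\begin{equation}\label{eq:inv}
|\Delta|\le100d,\qquad\log v\le2j_d,
\end{equation}
with $v$ as in Lemma~\ref{lem:tick}. Steps 4--6 show that we are unlikely ever to stop.

\smallskip\noindent\emph{Step 1: scales.}
By Lemma~\ref{lem:chain}, the scale and the length of a tick are $2^{ad+\Delta\pm17d}$. A call with $g$ leaf visits lasts $g\,2^{ad+\Delta\pm17d}$ rounds. Hence
\begin{equation}\label{eq:sizes}
\begin{aligned}
2^{(a-120)d}&\le\text{scale}\le2^{(a+120)d},\\
2^{(a+180)d}&\le\text{length of a beat}\le2^{(a+420)d}.
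\end{aligned}
\end{equation}
Together with~\eqref{eq:inv}, this gives~\eqref{eq:floor}.

A tour has at most $b^{3d}$ beats, far fewer than the $\Theta(2^{j_d})$ steps of iteration $j_d$. So stage $d$ ends during iteration $j_d+1$, and it contains at least $2a$ tours. From one tour to the next, $\Delta$ moves by $1\pm0.1$ in the commanded direction. It drops by a further $a$ when a stage begins. The command points toward zero whenever $|\Delta|\ge80d$. Therefore $|\Delta|\le80d+2$ at the end of each stage, and $|\Delta|\le80d+a+4\le100d$ throughout.

\smallskip\noindent\emph{Step 2: data.}
In this step and the next, implicit constants depend only on $N$. Divide the history of a data channel into maximal periods of one activity. The surviving blocks of a pushing period form a band. Faults during a \Read{} leave behind $O(\gamma j_d)$ blocks, which we count with the following band.

Over an interval $I$ inside a pushing period, Lemmas~\ref{lem:dist} and~\ref{lem:tick} show that the height changes by
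\[
\frac{|I|}{4k_0}\pm1\pm O(\gamma)(|I|+j_d).
\]
This has three consequences. A period containing a beat of stage $d'$ produces a band of length at least $2^{(a+180)d'}/(8k_0)$. A pushing period removes only $O(j_d)$ older blocks. Any $\ell$ consecutive blocks of a band were pushed within $O(\ell+j_d)$ rounds, so at most $O(\gamma)(\ell+j_d)$ of them are wrong. Moreover, at most one \Read{} stops in any given band, because the band is then covered by a new one.

Consider a \Read{} in stage $d$. The bands it meets either belong to the original input or were completed in the current or previous iteration. The latter come from stage $d-1$ or $d$. By~\eqref{eq:sizes}, even after the losses just described, they are longer than $20\cdot2^{(a+120)d}$.

The original bands have no wrong blocks. If the original record of $x_i$ is read in stage $d$, then $\ell_i\ge100\cdot2^{(a+120)d}$. For $d=d_0$ this follows from the choice of $C$. For $d>d_0$ we have $\log i\ge j_{d-1}$, and so $\ell_i\ge C\,2^{(a+420)(d-1)}$.

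Every scale is at least $j_d$, so Lemma~\ref{lem:read} applies when $\gamma$ is small. Thus each pop removes exactly the top record and returns its symbol.

\smallskip\noindent\emph{Step 3: elapsed time.}
Suppose that $N$ has begun $n$ steps by time $t$. All data channels together have received at most $t/4+O(\gamma t+1)$ blocks. At most $3\sum_{i\le n}\ell_i$ original blocks have been removed. All but an $O(\gamma)$ fraction of the rounds of a data \Read{} remove a block. So these rounds number at most $t/2+O(\sum_{i\le n}\ell_i)$. The rest of each step takes at most three beats. Hence
\begin{equation}\label{eq:time}
t=O\Bigl((n+1)2^{(a+420)d}+\sum_{i\le n}\ell_i\Bigr).
\end{equation}
In stage $d$ we have $n=O(2^{j_d})$. Thus $\log v$ exceeds $j_d$ by an amount at most linear in $d$. For large $d_0$ this proves~\eqref{eq:inv} and closes the induction.

\smallskip\noindent\emph{Step 4: restarting the gauge.}
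Fix a trial, and let $\sigma$ be the start of the first tick in which the gauge is to run. The adversary has some control over $\sigma$. We must show that it cannot usually make $\sigma$ coincide with a fault.

Let $\Phi$ be $\Psi$ plus the largest height of a gauge channel. During erasure, a fault of weight $w$ raises $\Phi$ by at most $2w$. A nonfaulty round lowers $\Phi$ if it is positive, and otherwise leaves it at zero. The previous use of the gauge lasted at most $2^{(2a+120)d}$ rounds, and the erasure lasts at least $2^{(3a-121)d}$ rounds. By calmness and induction over trials, $\Phi$ reaches $0$ during the first half of the erasure. After that it is never positive for more than $6\rho\log v$ consecutive rounds.

Let $s$ be the scale of the tick that ends at $\sigma$. Consider the part of its phase~4 after $Y$ first exceeds $-s/2$. Every regular round there adds $1$ to $Y$. The last time $u<\sigma$ with $\Phi=0$ lies in this part. Put $w=W(u,\sigma]$. If $w=0$, then $u=\sigma-1$ and round $\sigma$ is regular. The gauge is then in its initial configuration at time $\sigma$, with $\Psi=0$. Call this a \emph{clean start}.

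Suppose $w\ge1$. At most $2w$ rounds of $(u,\sigma]$ are nonfaulty, so $Y(u)>-(K+2)w$. Let $\tau_w$ be the first time in this part of the phase with
\[
\Phi=0\quad\text{and}\quad Y>-(K+2)w.
\]
For each fixed $w$ this is a stopping time, and here $\tau_w\le u$.

The $2(K+2)w$ rounds after $\tau_w$ must have weight at least $w$. If $\sigma$ lies among them, this holds because they contain $(u,\sigma]$. If $\sigma$ is later and their weight is $w'<w$, then at most $2w'$ of them are not regular. They would raise $Y$ by at least $2(K+2)w-(K+2)w'$. This makes $Y$ positive before $\sigma$, which is impossible.

By~\eqref{eq:tail}, given the history at the start of the trial, the probability of an unclean start before we stop is at most
\[
\sum_{w\ge1}2^{2(K+2)w}\eps^{w/2}.
\]
This tends to $0$ with $\eps$.

\smallskip\noindent\emph{Step 5: the verdict of a trial.}
Suppose the start is clean and the run is also calm from $\sigma$. Then $Z(\sigma,\sigma+n]\le8\rho n$ for all $n$. For small $\rho$, the register $Y$ therefore stays positive throughout phase~1, and the previous mode is not displayed again. So the gauge runs without interruption and Lemma~\ref{lem:gauge} applies.

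During the pause, the age of the gauge satisfies $\log\tau=2ad+\Delta\pm17d$. Its log scale is therefore $ad+\Delta/2\pm18d$. The log scale of the main program exceeds this by
\[
\Delta/2\pm35d.
\]

If $\Delta\ge80d$, the main scale is larger by a factor of at least $2^{5d}$. Each sampling phase then contains many gauge ticks, and both probes have frequency above $1/3$. The verdict is \emph{down}.

If $\Delta\le-80d$, the gauge scale is larger by that factor. The pause then meets at most one zero crossing of the gauge's $X$. By Lemma~\ref{lem:tick}, the sign changes of that crossing span $O(ad)$ rounds, fewer than separate the two sampling phases. One of these phases sees a constant sign, so the verdict is \emph{up}.

With Lemma~\ref{lem:calm} and Step~4, we conclude that a trial returns a wrong verdict before we stop with conditional probability at most $p=p(\eps)$, where $p\to0$ as $\eps\to0$.

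\smallskip\noindent\emph{Step 6: the vote.}
Suppose each subcall is wrong with probability at most $q\le1/16$, given the history at its start. Their majority is then wrong with probability at most $2^bq^{b/2}\le q^{b/4}$. So a tour of stage $d$ is wrong with probability at most $p^{(b/4)^d}$.

By~\eqref{eq:inv}, stage $d$ has at most $4^{j_d}$ tours, and $j_d\le(b/4)^d$. The probability that we ever stop because of a wrong tour is thus at most
\[
\sum_{d\ge d_0}(4p)^{(b/4)^d}.
\]
By this and Lemma~\ref{lem:calm}, for small $\eps$ we never stop with probability at least $1-\beta$.

On that event, suppose $M$ accepts in $T=T(x)$ steps. Then $N$ sets its answer bit within $O(T)$ steps, in a stage with $d=d_0$ or $j_{d-1}\le\log T+1$. In both cases $2^{(a+420)d}=O(\log^{1+\eta}T)$. By~\eqref{eq:time}, every regular round after some time $t_1=O(T\log^{1+\eta}T)$ outputs $1$. If $M$ does not accept, every regular round outputs $0$, and we put $t_1=0$.

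At most $8\rho t$ of the first $t$ rounds are not regular. Taking $\rho\le\beta/16$ and $t\ge2t_1/\beta$ completes the proof.
\end{proof}

\subsection{The threshold one half}

A larger window lets a controller lower its effective error rate. The idea is to read only blocks that lie too deep for a short burst to reach.

\begin{lemma}[Amplification]\label{lem:amplify}
For every $\eps<1/2$ there is $c$ with the following property. Let $\cA$ be a plain $k$-channel controller and let $\eps',\delta>0$. There are an integer $m$ and a stateless $(k+1)$-channel controller $\cB$ such that every $\eps$-noisy run of $\cB$ on $x$ can be cut into pieces that simulate the rounds of an $\eps'$-bursty run of $\cA$ on $x$.

Every piece has at least $m$ rounds. The piece of a nonfaulty round has at most $cm$ rounds, and in all but $\delta m$ of them $\cB$ prescribes the output of $\cA$. The piece of a faulty round of weight $w$ has at most $mw$ rounds.
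\end{lemma}

\begin{proof}
Put
\[
\mu=\tfrac12-\eps,\quad\kappa=\frac{\mu\min(\delta,1)}{1000},\quad L=3m\lceil40/\mu\rceil .
\]
Take radius $2L$ and period $4L$. The integer $m$ is chosen last.

\smallskip\noindent\emph{The controller.}
Each of the first $k$ channels is divided into cells of $m$ blocks. The \emph{key} of a cell is its bottom block, read as $\blank$ if it is not a symbol of $\cA$. If the multiple of $m$ nearest to the height is $hm$, the \emph{content} of the channel is the word of its first $h$ keys. Initially each block of $\cA$ is repeated $m$ times. This multiplies the constant of the input code by $m$.

An \emph{order} consists of a state of $\cA$, an output, and a target for each channel. A target is a residue modulo $4$, possibly together with a symbol $\alpha$. It denotes the set of words of height $hm$ with $h$ in that residue class and, if $\alpha$ is given, with $h\ge1$ and last key $\alpha$. A move of $\cA$ is expressed by giving the new content length modulo $4$, and the pushed symbol if there is one.

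The extra channel is the \emph{clock}. It is divided into \emph{pages} of $L$ blocks. The order \emph{in force} is the block that has a strict majority in the middle third of the last complete page. If there is no such order, a default is used. In every round $\cB$ prescribes the following.
\begin{itemize}[leftmargin=1.5em]
\item It emits the output of the order in force.
\item On each of the first $k$ channels it takes the first action of a shortest sequence of pushes and pops that leads into the target. If the channel is in the target, it stays.
\item On the clock it pushes the \emph{successor order}. This expresses the move of $\cA$ for the state named by the order in force and the current contents.
\end{itemize}
Every word is within $5m$ actions of every target, so the views determine all of this. The clock starts with one page filled with the first move of $\cA$. That move does not depend on $x$, since channel~1 begins with $\blank$ on top.

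\smallskip\noindent\emph{Good epochs.}
Epoch $j$ runs from the first time the clock has height $jL$ to the first time it has height $(j+1)L$. It is \emph{good} if each of its subintervals, of any length $n$, contains at most $(1-\mu)n/2+\kappa m$ faults.

In a good epoch the clock gains at least $\mu n-2\kappa m$ in any $n$ rounds. So the epoch lasts at most $2L/\mu=:cm$ rounds, and the middle third of page $j$ is untouched. After the first $2\kappa m/\mu\le\delta m$ rounds, the order $\omega$ of that page is in force.

From then on, let $\phi$ be the distance of a channel from its target. A fault raises $\phi$ by at most one, and a nonfaulty round lowers it if it is positive. Hence
\begin{equation}\label{eq:drift}
\phi(t+n)\le\max\{\phi(t)-\mu n,0\}+2\kappa m.
\end{equation}
By round $L/3$ of the epoch, every channel therefore has $\phi\le2\kappa m$, and this persists to the end. During that time the contents and the successor order $\omega'$ are constant.

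Consider the interval between the last times in the epoch at which the clock has heights $jL+L/3$ and $jL+2L/3$. Suppose it has $n$ rounds and $F$ faults. In the resulting middle third, copies of $\omega'$ outnumber all other blocks by at least $n-2F\ge\mu n-2\kappa m>0$.

Thus a good epoch that starts in \emph{any} configuration ends in a synchronized one. By this we mean that the heights are within $2\kappa m$ of multiples of $m$, and that the new page holds the correct move for the state of $\omega$ and the contents. That state and those contents are the simulated configuration. The initial configuration is also synchronized.

If the next epoch is good, it executes exactly this move. Its first $2\kappa m/\mu$ rounds displace a channel by less than $m/100$, and the admissible heights of a target are $4m$ apart. By~\eqref{eq:drift}, each channel goes to the intended height. It never falls $m/4$ below the smaller of its old and new heights, so no retained key changes.

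\smallskip\noindent\emph{Bad epochs.}
Cut the run at the ends of good epochs. A piece that consists of one epoch is a nonfaulty round of $\cA$. Any other piece, of $U$ rounds, changes each content by at most $\lceil U/m\rceil+2\le2U/m$ actions. We declare it faulty, with weight $\lceil U/m\rceil+2$.

The Azuma--Hoeffding inequality and a union bound over $O(m^2)$ subintervals give $c_1>0$, independent of $m$, with the following property for large $m$. Given the past, an epoch is bad with probability at most $e^{-c_1m}$. For $n\ge cm$, it lasts more than $n$ rounds with probability at most $e^{-c_1n}$.

Choose $\theta>0$ small in terms of $c$ and $c_1$. For large $m$, the length $U'$ of an epoch then satisfies
\[
\mathbb E\bigl[e^{\theta U'}\mathbf 1_{\text{bad}}\mid\text{past}\bigr]\le\tfrac12e^{-\theta cm}.
\]
A faulty piece consists of one or more bad epochs followed by a good one. Summing over their number gives $\mathbb E[e^{\theta U}\mathbf 1_{\text{faulty}}\mid\text{past}]\le1$. So the weight is at least $w$ with conditional probability at most $e^{-\theta mw/2}$. For large $m$ this is at most $(\eps')^w$.
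\end{proof}

\begin{theorem}[Threshold theorem]\label{thm:main}
For every $M$ and $\eta>0$ there is $k$ such that the following holds. For every $\eps<1/2$ and $\beta>0$ there are a stateless $k$-channel controller and a constant $C'$ such that, in every $\eps$-noisy run on any input $x$, with probability at least $1-\beta$: for all
\[
t\ge C'\,T(x)\log^{1+\eta}T(x),
\]
at most $(\eps+\beta)t$ of the first $t$ outputs differ from $M(x)$.
\end{theorem}

\begin{proof}
Let $\cA$ be the controller of Theorem~\ref{thm:plain}. It does not depend on $\eps$ or $\beta$. Let $c$ be as in Lemma~\ref{lem:amplify}, and put $\delta=\beta/(4c+8)$.

By Theorem~\ref{thm:plain} and Lemma~\ref{lem:calm}, there is $\eps'>0$ such that an $\eps'$-bursty run of $\cA$ has two properties with probability at least $1-2\delta$. First, $W(0,n]\le\delta n$ for all $n$. Second, at most $\delta n$ of its first $n$ outputs are wrong, for all $n\ge n_0=O(T(x)\log^{1+\eta}T(x))$. Let $\cB$ be given by Lemma~\ref{lem:amplify}.

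Suppose these properties hold and round $t$ of $\cB$ lies in piece $n$. Then $(n-1)m\le t\le(c+\delta)mn$. For large $C'$ we get $n\ge n_0$ and $mn\le2t$. Among the first $t$ rounds, the number in which $\cB$ prescribes a wrong output is at most
\[
cm\,\delta n+m\,\delta n+\delta m\,n\le\beta t/2 .
\]
The three terms count nonfaulty pieces with a wrong output, faulty pieces, and the beginnings of the other pieces.

Finally, for large $C'$, the Azuma--Hoeffding inequality shows that with probability at least $1-\delta$ there are at most $(\eps+\beta/2)t$ faults in the first $t$ rounds, for all $t\ge C'$.
\end{proof}

When $\beta<1/2-\eps$, the majority of the outputs is correct from the stated time on. By Proposition~\ref{prop:limits}, the constant $1/2$ cannot be raised and pop cannot be omitted.

\subsection{Orchestrated agents and Turing machines}

\begin{corollary}\label{cor:serial}
The conclusion of Theorem~\ref{thm:plain} holds for each of the following machines, when every step is arbitrary with conditional probability at most $\eps$.
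\begin{enumerate}[leftmargin=1.5em]
\item A finite-state orchestrator that sees the top blocks of its agents' transcripts and acts on one transcript per step.
\item A multitape Turing machine that emits one bit per step and has one-way infinite tapes whose left ends the heads can sense.
\end{enumerate}
\end{corollary}

\begin{proof}
In case~1, carry out a move in $q=k$ steps, one per channel. In case~2, represent a channel by the cells from the left end to the head, and carry out a move in $q=2$ steps: move the heads, then write. Emit the move's output in every step.

In both cases a step amounts to at most three actions per channel. From any state, $q$ nonfaulty steps pass through a state that begins a move. Cut the run at such states. Give weight $3n$ to a piece of $n$ steps that contains a fault.

Given the past, a piece is faulty with probability at most $q\eps$, and it is longer than $iq$ with probability at most $(q\eps)^i$. The simulated run is therefore $(q\eps)^{1/(6q)}$-bursty. Apply Theorem~\ref{thm:plain}, and count outputs as in the proof of Theorem~\ref{thm:main}.
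\end{proof}

\section{Discussion}

\paragraph{What is required of the Transformer}
Take $M$ to be universal in Theorem~\ref{thm:main}. For each $\eps<1/2$ and $\beta>0$ this gives one finite table from visible windows to moves. Any model that returns the tabulated move with probability at least $1-\eps$ on each window then recognizes, from a suitable prompt, every recursively enumerable language. Its errors may be systematic, and they need not be detectable. The accuracy required per call does not increase with the length of the task.

\paragraph{The role of additional transcripts}
Without faults, channels beyond the second add no language~\cite{Salishev}. In our construction most channels hold no data. They hold the control state, in a form that bursts cannot erase. We leave open the least number of channels that suffices under noise.

\paragraph{Remaining gaps}
Periodic positions are used only to pass from a small threshold to $1/2$. We do not know whether they are needed for that step. We prove no lower bound on the slowdown. The restart argument uses the conditional bound on faults, so it does not cover an adversary who knows in advance which rounds will be faulty.

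\section{Conclusion}

Universality by transcript management does not depend on a faultless model or a faultless controller. With a fixed number of pop-enabled transcripts, a stateless bounded-context model computes reliably at every error rate below one half, with nearly logarithmic slowdown. At one half it cannot distinguish two inputs, and without pop it cannot retain a bit at any positive error rate.

\end{document}
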